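# Matching an Infinite Axis-Parallel Random Forest with Nearly 1/ε Trees in Sublogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many trees does it take to reproduce the vote of an infinite random forest? Independent sampling needs about $\varepsilon^{-2}$ trees to reach accuracy $\varepsilon$, and existing methods for choosing the ensemble size are built around this rate. We show that for axis-parallel trees in low dimension, about $1/\varepsilon$ trees are enough. Fix the training data and the number of classes.

First, in fixed dimension $d$, the infinite forest that Breiman's algorithm defines on $n$ observations has a first order model (an ensemble with the same expected votes) made of $t$ dependent trees. With high probability, their vote shares are accurate to $O((\log n)^{(d+1)/2}/t)$ at all points. On average, these trees are larger than the original ones by a factor $O((\log n)^d)$.

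Second, consider arbitrary forests of axis-parallel trees with at most $L$ leaves, where $L$ lies between two fixed positive powers of $1/\varepsilon$ and $2\le d\le\varepsilon^{-o(1)}$. We study the least number of trees with at most $L$ leaves that reproduce every prediction whose margin exceeds $\varepsilon$. Its worst-case value is $\varepsilon^{-1+o(1)}$ if and only if $d=o(\log(1/\varepsilon))$, and it is $\varepsilon^{-2+o(1)}$ when $d/\log(1/\varepsilon)\to\infty$. Selecting and reweighting whole trees cannot achieve this gain in general, even in the plane.

For general forests the saving is in storage and prediction, because the construction starts from a large independent sample. For midpoint forests with computable split probabilities and no per-tree resampling, it extends to training.

## 1 Introduction

Bagging and Random Forests [Bre96, Bre01] classify a point by a vote among $t$ independently randomized trees. With the training set held fixed, the vote converges as $t\to\infty$ to that of an infinite forest. Lopes [Lop15, Lop19] proposed a bootstrap method for measuring the distance from this limit. Under a "first order model" he proved that the error rate has Gaussian fluctuations on the scale $t^{-1/2}$, and he used this scaling to predict how many trees are needed.

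That analysis takes independent sampling as given. Here we ask how many trees are needed if they may be built in any way. For axis-parallel trees in low dimension, the answer is roughly the square root of the usual number. Our starting point is the first order model itself. It was introduced as a simplification for proofs, but it also points to a freedom: the infinite forest depends only on the expected vote at each point. Trees can therefore be taken apart and reassembled without changing the limit.

### 1.1 Motivations

- **The cost of accuracy.** Memory and prediction time grow with the size of a forest. The tradeoff measured in [Lop15] belongs to one sampling scheme, and one would like to know the best possible tradeoff.

- **Guarantees for the actual algorithm.** The theory in [Lop15] assumes a special correlation structure among the votes. Our general upper bounds hold for every split criterion and resampling scheme, so they cover Breiman's forest.

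- **Reproducible predictions.** Two forests with equal error rates can disagree on many points. We approximate the vote at all points at once, so a single guarantee serves every test distribution.

### 1.2 Problem setup

**Trees and forests.** There are $k\ge2$ classes, labeled by the standard basis vectors $e_1,\dots,e_k$ of $\mathbb R^k$. A *tree* is a finite binary decision tree on $\mathbb R^d$ with tests $x_j\le\tau$ and a label at each leaf. Its leaves are boxes, and $|Q|$ denotes the number of leaves of $Q$.

The training data are non-random throughout. A *forest* is the law of a random tree $Q$, and it *has at most $L$ leaves* if $|Q|\le L$ almost surely. Its vector of vote shares is
$$\vartheta(x):=\mathbb E[Q(x)].$$
The infinite forest predicts the class with the largest share. The *margin* $\gamma(x)$ is the difference between the two largest shares. As in [Lop15], a random classifier $T$ is a *first order model* of $Q$ if $\mathbb E[T(x)]=\vartheta(x)$ for all $x$.

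**Error rates.** For trees $T_1,\dots,T_t$, put $\bar T:=\frac1t\sum_iT_i$. Let $\mathrm{Err}_t$ be the error rate of their plurality vote on a test point $(X,Y)$, and let $\mathrm{err}$ be that of the infinite forest. If $\|\bar T-\vartheta\|_\infty\le\Delta$, the two votes agree wherever $\gamma>2\Delta$. Hence, for every law of $(X,Y)$,
$$|\mathrm{Err}_t-\mathrm{err}|\le\mathbb P(\gamma(X)\le2\Delta).\tag{1}$$
The right side is at most $2\kappa\Delta$ under the margin condition
$$\mathbb P(\gamma(X)\le u)\le\kappa u\qquad\text{for all }u>0.\tag{2}$$
This condition holds whenever $\vartheta(X)$ has a bounded density on the simplex, as it does under Assumption 1 of [Lop15].

**Definition 1 (matching).** A finite list of trees *$\varepsilon$-matches* a forest if, at every $x$ with $\gamma(x)>\varepsilon$, its plurality winner is unique and equals the prediction of the infinite forest.

Let $t^*(\varepsilon,d,L)$ be the least $t$ such that every forest on $\mathbb R^d$ with at most $L$ leaves is $\varepsilon$-matched by at most $t$ trees, each with at most $L$ leaves. Let $S^*(\varepsilon,d,L)$ be the least total number of leaves that always suffices when the individual trees are unrestricted.

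Clearly $S^*\le Lt^*$. Both quantities are non-decreasing in $d$, since extra coordinates can be held fixed.

### 1.3 Contributions

**A first order model that converges at rate $1/t$.** For any forest whose cut points come from a finite set, Theorem 1 constructs $t$ dependent trees with the correct expected votes. The variance of each vote share is never larger than under independent sampling. In fixed dimension, the uniform error is $1/t$ times a power of the logarithm of the number of cut points, and the trees grow by a similar factor.

**The smallest number of trees.** Suppose $L$ is polynomial in $1/\varepsilon$ and $2\le d\le\frac1{20}\log_2(1/\varepsilon)$. Theorem 2 shows that
$$S^*=\frac L\varepsilon\Big(\frac{\log(1/\varepsilon)}{d}\Big)^{d}$$
up to a factor $e^{O(d)}$ and a power of $\log(1/\varepsilon)$ that does not depend on $d$. Corollary 1 shows that the number of trees has exponent 1 exactly when $d=o(\log(1/\varepsilon))$.

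**A separation from pruning.** Theorem 3 gives planar forests for which every weighted selection of $t$ original trees has disagreement at least of order $t^{-1/2}$, provided $L$ is at least a constant multiple of $t$.

These results concern rates. The logarithmic factors grow quickly with $d$, and we do not claim a gain at the ensemble sizes in common use.

### 1.4 Related work

For independent classifiers with smooth margins, the bias of $\mathrm{Err}_t$ is $O(1/t)$ and its standard deviation is $O(t^{-1/2})$, and the latter order is attained [CS17, Lop19, Lop20]. The probability of disagreeing with the infinite forest is typically of order $t^{-1/2}$ [HMS13]. For regression forests, see [AG14] and the uniform central limit theorem in [Sco16].

Ensembles have long been compressed by selecting members [MD97]. In [GLM19], discrepancy theory is used to sparsify general voting classifiers, with an ensemble size that remains of order $\varepsilon^{-2}$ up to a logarithm. Rule ensembles and node harvest select individual boxes using the labels [FP08, Mei10]. Exact representations by fewer but larger trees are studied in [VS20, AMT23].

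The closest mathematical precedents come from geometric discrepancy. Classical bounds [Mat99] imply that, in fixed dimension, a combination of boxes with total weight $L$ is within $\varepsilon$ of a combination of about $L/\varepsilon$ boxes, up to logarithms. Corresponding entropy bounds appear in [BGL07, FGS21]. A combination of overlapping boxes is not yet a vote among few trees, however. To our knowledge, the realization by such trees, the threshold in $d$, and the separation from pruning are new.

We borrow several tools.

- Matching occupation probabilities by a Markov rule goes back to [DS66].
- Stratified resampling comes from particle filtering [Kit96], and related ideas underlie rotor walks [HP10] and array-RQMC [LLT08].
- Dyadic refinements of planar partitions appear in [CG21].
- The link between range trees [Ben80, Mon80] and discrepancy is from [Lar14, MNT20].
- The median recursion for separating boxes is in the style of [AKS98].
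- Our lower bounds adapt the packing of [BGL07] and Roth's orthogonal function method [Rot54].

### 1.5 Outline

Section 2 describes the two constructions. Section 3 states the results and proves the upper bounds. The lower bounds are proved in Appendices A and B, and technical lemmas are collected in Appendix C.

### 1.6 Notation and terminology

For $f:\mathbb R^d\to\mathbb R^k$, put $\|f\|_\infty:=\sup_x\max_y|f_y(x)|$. For real functions on a unit cube, $\|\cdot\|_p$ refers to Lebesgue measure. We write $\ell:=\log_2(1/\varepsilon)$. The positive constants $c,C$ may change from line to line.

## 2 Method

### 2.1 Stratified forests

Suppose that in each coordinate the cut points of $Q$ belong to a fixed set of fewer than $2^D$ numbers, where $D\ge1$. Pad each set to $2^D-1$ numbers, and replace $x_j$ by the number of cut points strictly below it. All trees then act on the grid $\{0,\dots,2^D-1\}^d$.

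A *dyadic cell* is a product of dyadic intervals of this grid. Its *level* is the number of halvings that produce it. A *dyadic tree* starts from the whole grid and takes one of $d+k$ *actions* at each node: it halves the cell along a coordinate $j$, or it stops with a label $y$.

A *growth rule* assigns to each dyadic cell $R$ a distribution $p(\cdot\mid R)$ on the feasible actions. The associated *Markov tree* draws its actions independently from this rule. A cell is *reachable* if it is a node of the Markov tree with positive probability.

#### 2.1.1 The growth rule of a forest

Every tree $Q$ has a dyadic refinement $Q^\sharp$, defined as follows. At a cell $R$, find the deepest node of $Q$ that contains $R$. If this node is a leaf, stop with its label. Otherwise its test separates two points of $R$, and we halve $R$ along the tested coordinate.

Let $\pi(R)$ be the probability that $R$ is a node of $Q^\sharp$, and let $\pi(R,a)$ be the probability that it is a node with action $a$. For $\pi(R)>0$, define
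$$p(a\mid R):=\pi(R,a)/\pi(R).\tag{3}$$
This rule forgets the order in which the cuts leading to $R$ were made. Trees with different histories can then be balanced against each other whenever they reach the same cell.

#### 2.1.2 Stratified growth algorithm

Given a growth rule, partition $(0,1]$ into intervals $I_a(R)$ of lengths $p(a\mid R)$. Start $t$ trees at the root.

**For** each dyadic cell $R$, in a fixed order of non-decreasing level:

- List the $t_R$ trees that have $R$ as a node, in uniformly random order.
- Draw independent $U_i\sim\mathrm{Uniform}\big(\frac{i-1}{t_R},\frac i{t_R}\big]$ for $i=1,\dots,t_R$.
- In the $i$th listed tree, take the action $a$ for which $U_i\in I_a(R)$.

**Return:** the trees $T_1,\dots,T_t$.

**Remarks.** The intervals $I_a(R)$ are those of the first order construction in [Lop15], applied here to splits as well as labels. Cells with $t_R=0$ need not be visited.

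A *midpoint forest of depth $D$* is the law of a Markov tree with cut points $i/2^D$ and at most $D$ halvings on each path. Centered forests [Bia12] are examples. The choice of coordinate may depend on the training data in the cell, but there is no per-tree resampling. If its rule can be evaluated, such a forest can be stratified directly, with at most one evaluation per node grown.

For other forests, (3) can be computed from the empirical law of a pool of independent trees. Lemma 3 bounds the extra error, even when the cut points are continuous. A pool of order $\varepsilon^{-2}$ is unavoidable if the forest is accessible only through independent samples, just as in estimating the bias of a coin.

### 2.2 Saving on leaves by resampling boxes

Dyadic refinement enlarges the trees. Our second construction keeps every tree within the original budget of $L$ leaves.

Call a family of boxes *separable* if it has at most one member, or if some test $x_j\le\tau$ cuts none of its boxes and leaves a non-empty separable family on each side. By induction, subfamilies of a separable family are separable.

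- Draw a pool of independent trees and collect their labeled leaves.
- Keep a small subset of these boxes, balanced so that every point retains nearly the same fraction of its votes for each class.
- Divide the kept boxes into small separable groups.
- For each group and each class $y$, build a tree that outputs the labels of the group's boxes on those boxes, and $e_y$ elsewhere.

Outside a group's boxes, its $k$ trees cast one vote for each class, so they do not affect the winner there. The parameters are specified in Section 3.4.

## 3 Main Results

### 3.1 A first order model that converges at rate 1/t

**Theorem 1 (Stratified forests).** *Suppose that in each coordinate the cut points of $Q$ belong to a fixed set of fewer than $2^D$ numbers, and put $K:=(D+1)^d$. For every $t\ge1$, stratified growth with the rule (3) has the following properties.*

*(a) Each $T_i$ is a first order model of $Q$, has depth at most $dD$, and satisfies $\mathbb E|T_i|\le(2D)^d\,\mathbb E|Q|$.*

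*(b) For every point $x$ and class $y$,*
$$\operatorname{var}(\bar T_y(x))\le\min\Big\{\frac{\vartheta_y(x)(1-\vartheta_y(x))}t,\ \frac{(d+k)K}{4t^2}\Big\}.$$

*(c) For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\|\bar T-\vartheta\|_\infty\le\frac1t\sqrt{\tfrac12(d+k)K\log\big(2k\,2^{dD}/\alpha\big)}.$$

*For a midpoint forest of depth $D$, stratified growth with its own rule gives trees that each have exactly the law of $Q$, and (b) and (c) hold with $K=\binom{D+d}d$.*

**Remarks.** Breiman's trees cut midway between two observed values, so $D=\lceil2\log_2n\rceil$ suffices for $n\ge2$ observations. For fixed $d,k,\alpha$, the bound in (c) is then $O((\log n)^{(d+1)/2}/t)$. By (1), the same order bounds $|\mathrm{Err}_t-\mathrm{err}|$, simultaneously for all test distributions satisfying (2) with a given $\kappa$.

For midpoint forests in fixed dimension, Proposition 3 shows that the root mean square bound from (b) is optimal for large $t$ up to a factor $O(\sqrt D)$, among midpoint trees of the same depth.

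### 3.2 The smallest number of trees

**Theorem 2 (Optimal size).** *Fix $k\ge2$ and $b>0$. There are constants $c,C$, depending only on $k$ and $b$, such that whenever $2\le d\le\ell/20$ and $d\le L\le\varepsilon^{-b}$,*
$$\frac L\varepsilon\Big(\frac{c\ell}d\Big)^d\ell^{-3}\ \le\ S^*(\varepsilon,d,L)\ \le\ \frac L\varepsilon\Big(\frac{C\ell}d\Big)^d\ell^{1/2},\tag{4}$$
*and*
$$\frac{S^*(\varepsilon,d,L)}L\ \le\ t^*(\varepsilon,d,L)\ \le\ \frac1\varepsilon\Big(\frac{C\ell}d\Big)^{2d}\ell^{1/2}.\tag{5}$$

**Corollary 1 (The threshold in dimension).** *Fix $k\ge2$ and $0<b_0\le b$. Let $\varepsilon\to0$ with $\varepsilon^{-b_0}\le L\le\varepsilon^{-b}$ and $2\le d\le\varepsilon^{-o(1)}$.*

*(a) We have $t^*=\varepsilon^{-1+o(1)}$ if and only if $d=o(\ell)$.*

*(b) If $d/\ell\to\infty$, then $t^*=\varepsilon^{-2+o(1)}$.*

*Both statements also hold for $S^*/L$.*

**Remark.** The lower bounds do not depend on requiring agreement at every point. Proposition 2 proves them for the probability of disagreement under the uniform distribution, for forests satisfying (2), and against competitors with arbitrary real weights on their leaves.

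**Theorem 3 (Pruning does not suffice).** *There are absolute constants $c,C$ with the following property. Let $X$ be uniform on $[0,1]^2$. For all $t\ge1$ and $L\ge Ct$, some two-class forest with at most $L$ leaves satisfies (2) with $\kappa=4/3$, and yet every thresholded real linear combination of $t$ of its trees disagrees with the infinite forest with probability at least $c/\sqrt t$.*

By contrast, if $L$ is at most polynomial in $t$, then (5) gives $t$ new trees within the same leaf budget whose disagreement probability is $O((\log t)^{9/2}/t)$.

### 3.3 Proof of Theorem 1

**Lemma 1 (Dyadic refinement).** *The tree $Q^\sharp$ computes the same function as $Q$, has depth at most $dD$, and satisfies $|Q^\sharp|\le(2D)^d|Q|$.*

*Proof.* The first two claims follow from the construction. Let $R=\prod_jR_j$ be a leaf of $Q^\sharp$, contained in the leaf $B=\prod_jB_j$ of $Q$. We claim that each $R_j$ is a maximal dyadic subinterval of $B_j$.

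This is clear if $R_j$ is the whole range. Otherwise $R_j$ was produced by halving an ancestor $R'$ of $R$ along coordinate $j$. That halving was caused by a node of $Q$ which contains $R'$ and whose test cuts $R'_j$. This node is an ancestor of $B$, so $B_j$ lies on one side of its test. Hence the dyadic parent $R'_j$ of $R_j$ is not contained in $B_j$, which proves the claim.

An interval has at most two maximal dyadic subintervals of each length, and at most $2D$ in all. So $B$ contains at most $(2D)^d$ leaves of $Q^\sharp$. $\square$

**Lemma 2 (A Markov first order model).** *The Markov tree with rule (3) is a first order model of $Q$, and its expected number of leaves is $\mathbb E|Q^\sharp|$.*

*Proof.* A cell occurs at most once in a dyadic tree, and unless it is the root, it has exactly one parent there. Therefore
$$\pi(R)=\sum\pi(R',\text{halve }j),$$
where the sum runs over the pairs $(R',j)$ for which $R$ is a half of $R'$ along $j$. The corresponding probabilities $\pi'$ of the Markov tree satisfy the same identity, and also $\pi'(R,a)=\pi'(R)p(a\mid R)$. Both $\pi$ and $\pi'$ equal 1 at the root, so $\pi'=\pi$ by induction on the level.

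For either tree, the probability of voting $y$ at $x$ is $\sum_{R\ni x}\pi(R,\text{stop }y)$, and the expected number of leaves is $\sum_{R,y}\pi(R,\text{stop }y)$. $\square$

**Proposition 1 (Stratified growth).** *Consider a growth rule under which each point lies in at most $K$ reachable cells, and let $\vartheta$ be the mean of its Markov tree. Then each $T_i$ has the law of the Markov tree, and the bounds (b) and (c) of Theorem 1 hold.*

*Proof.* Because the listing is random, the variable assigned to any one tree at $R$ is uniform on $(0,1]$, conditionally on all earlier steps. This proves the first claim. In particular $\mathbb E[t_R]=t\pi(R)$, where $\pi(R)$ is the probability that $R$ is a node of the Markov tree.

Fix $x$ and $y$. For a reachable cell $R\ni x$, let $V(R)$ be the probability that a Markov tree started from $R$ votes $y$ at $x$. Define a step function $v_R:(0,1]\to[0,1]$ on each interval $I_a(R)$ as follows. If $a$ is a halving, $v_R$ is the value of $V$ on the half containing $x$. If $a$ stops, $v_R$ is the indicator that the label is $y$. Then $\int_0^1v_R=V(R)$.

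At every stage, each tree has exactly one terminal node containing $x$. Give it the value $V(R)$ if it is an unprocessed cell $R$, and the indicator of the label $y$ if it is a finished leaf. Let $\Phi$ be the sum of these $t$ values. It starts at $t\vartheta_y(x)$ and ends at $t\bar T_y(x)$.

The sum $\Phi$ changes only when a reachable cell $R\ni x$ is processed. Condition on the earlier steps. Since the strata partition $(0,1]$, the increment is
$$\sum_{i=1}^{t_R}v_R(U_i)-t_RV(R)=\sum_{i=1}^{t_R}\big(v_R(U_i)-\mathbb E[v_R(U_i)]\big).\tag{6}$$
Thus $\Phi$ is a martingale.

The function $v_R$ has fewer than $d+k$ jumps, and a term of (6) vanishes unless its stratum contains a jump. So (6) is a sum of fewer than $d+k$ independent centered variables, each confined to an interval of length 1. Its conditional variance is at most $(d+k)/4$. By Hoeffding's lemma, its conditional moment generating function is at most $\exp(\lambda^2(d+k)/8)$. There are at most $K$ such increments, so
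$$\operatorname{var}(t\bar T_y(x))\le\frac{(d+k)K}4,\qquad\mathbb P\big(t|\bar T_y(x)-\vartheta_y(x)|>u\big)\le2\exp\Big(-\frac{2u^2}{(d+k)K}\Big).$$
A union bound over the $2^{dD}$ grid points and $k$ classes gives (c).

Finally, let $U$ be uniform on $(0,1]$. By the law of total variance, the conditional variance of (6) is at most $t_R\operatorname{var}(v_R(U))$. Hence
$$\operatorname{var}(t\bar T_y(x))\le t\sum_{R\ni x}\pi(R)\operatorname{var}(v_R(U)).$$
For $t=1$ this is an equality, so the sum equals $\vartheta_y(x)(1-\vartheta_y(x))$. This completes (b). $\square$

**Concluding the proof of Theorem 1.** A dyadic cell containing $x$ is determined by its numbers of halvings in the $d$ coordinates. There are $(D+1)^d$ possibilities, of which $\binom{D+d}d$ have level at most $D$. Apply Proposition 1 with Lemmas 1 and 2. $\square$

### 3.4 Proof of the upper bounds in Theorem 2

We use the Gram–Schmidt walk [BDGL19] in the following form. Given vectors $v_i$ of Euclidean norm at most 1 and a number $\rho\in[0,1]$, one can sample variables $\xi_i\in\{0,1\}$ in polynomial time such that
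$$\mathbb E\exp\Big\langle u,\sum_i(\xi_i-\rho)v_i\Big\rangle\le\exp(5\|u\|_2^2)\qquad\text{for all }u.\tag{7}$$

**Step 1: the pool.** By Lemma 3, there are $N\le Cd\ell\varepsilon^{-2}$ trees of the forest whose average satisfies $\|\bar Q-\vartheta\|_\infty\le\varepsilon/8$. Their cut points divide $\mathbb R^d$ into a grid with at most $(NL)^d$ cells, which we treat as points. Their non-empty leaves form a list of at most $NL$ labeled boxes. Put
$$m:=\lceil\log_2(NL)\rceil,\qquad K:=\binom{m+d}d,\qquad\Gamma:=2^dK.$$
Since $m+d\le C\ell$, we have $K\le(C\ell/d)^d$.

**Step 2: balanced selection.** Lemma 4 provides vectors of squared norm at most $\Gamma$ with $\langle u_x,v_B\rangle=1\{x\in B\}$. To a box $B$ with label $y$, attach the vector $(v_B\otimes e_y,1)$, whose squared norm is at most $2\Gamma$. Its inner product with $(u_x\otimes e_{y'},0)$ indicates that $B$ contains $x$ and has label $y'$. Its inner product with $(0,1)$ is 1.

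Apply (7) to these vectors after rescaling. In each of the at most $k(NL)^d+1$ directions just described, the deviation exceeds $W$ with probability at most $2\exp(-W^2/(40\Gamma^2))$. So, for any $\rho$, with positive probability all deviations are at most
$$W:=C\Gamma\sqrt{d\ell}.$$

Take $s:=\min\{N,8W/\varepsilon\}$ and $\rho:=s/N$, and keep the boxes with $\xi_B=1$. If $s=N$, keep every box, so that there is no deviation. In both cases all deviations are at most $\varepsilon s/8$. The number $n_y(x)$ of kept boxes that contain $x$ and have label $y$ therefore satisfies
$$|n_y(x)/s-\vartheta_y(x)|\le\varepsilon/4.\tag{8}$$
Moreover, at most $2sL$ boxes are kept, and each point lies in at most $s(1+k\varepsilon/8)\le ks$ of them.

**Step 3: assembly.** By Lemma 5, the kept boxes split into at most $ksK$ separable families. Divide each family into as few groups as possible, each with at most $\max\{1,\lfloor L/(2d+1)\rfloor\}$ boxes. This group size is at least $L/(4d+2)$, so there are at most $ksK+(8d+4)s$ groups.

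For a group of $h$ boxes, separability gives a tree with $h$ leaves, each containing one box. At most $2d$ further tests carve out each box, for a total of at most $(2d+1)h$ leaves. This is at most $L$ when $L\ge2d+1$. Otherwise the group is a single leaf of an original tree, and at most $L-1$ tests carve it out.

Make $k$ copies of this tree, as in Section 2.2. Together they cast $k$ votes for the label of a box at points inside it, and one vote for each class at points outside the group. Summing over the groups, the lead of class $y$ over class $y'$ at $x$ is exactly $k(n_y(x)-n_{y'}(x))$. If $y$ is the prediction of the infinite forest, (8) shows that this lead is at least $ks(\gamma(x)-\varepsilon/2)$. Hence the trees $\varepsilon$-match the forest.

There are at most $CsK$ trees, with at most $2k(2d+1)sL$ leaves in total. Substituting $s\le C2^dK\sqrt{d\ell}/\varepsilon$ and $K\le(C\ell/d)^d$ gives the upper bounds in (4) and (5). $\square$

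### 3.5 Concluding the proofs of Theorem 2 and Corollary 1

The lower bound in (4) is proved in Appendix A.2, and the one in (5) follows from Definition 1.

If $d=o(\ell)$, then $(C\ell/d)^{2d}=2^{o(\ell)}$, so (4) and (5) show that $S^*/L$ and $t^*$ are both $\varepsilon^{-1+o(1)}$.

Suppose instead that $d\ge\delta\ell$ along a subsequence. We may decrease $\delta$ so that $\delta\le\min\{1/20,c/2\}$, with $c$ as in (4). Monotonicity in the dimension and (4) in dimension $\lfloor\delta\ell\rfloor$ give $t^*\ge S^*/L\ge\varepsilon^{-1-\delta+o(1)}$. This proves (a).

In (b), the upper bound follows from Lemma 3, and the lower bound is proved in Appendix A.3. $\square$

## 4 Appendix

## A Lower bounds for arbitrary competitors

### A.1 A counting argument

It suffices to use two classes. Call them 0 and 1, and let $\vartheta$ denote the share of class 1. A *weighted forest* is a list of trees with real numbers on their leaves, and it predicts 1 when their sum is positive.

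Write $x=(w,z)\in[0,1]^{d-1}\times[0,1]$, let $X$ be uniform, and let $L\ge2$. Call a function $g(w)$ *admissible* if it is the mean of a random $\{-1,1\}$-valued tree with at most $L$ leaves. The value 0 may also be allowed, since it can be replaced by a fair random sign.

Given such a $g$, define a forest as follows. With probability $1/4$, draw the tree just described and vote 1 where it is positive. With probability $3/4$, use the stump $1\{z\le U\}$, where $U$ is uniform on $[0,1]$. Then
$$\vartheta(w,z)=\tfrac18(1+g(w))+\tfrac34(1-z),\qquad\vartheta>\tfrac12\iff z<\tfrac12+\tfrac16g(w).\tag{9}$$
The density of $\vartheta(X)$ is at most $4/3$, so (2) holds with $\kappa=4/3$. The infinite forests attached to $g$ and $g'$ disagree with probability $\|g-g'\|_1/6$.

**Proposition 2.** *Let $\varepsilon\le1/2$, and let $\phi_1,\dots,\phi_M$ be functions on $[0,1]^{d-1}$ such that*

*(i) $g_\sigma:=\sum_i\sigma_i\phi_i$ is admissible for every $\sigma\in\{-1,1\}^M$;*

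*(ii) $\sum_i\phi_i^2\le A_+^2$ almost everywhere;*

*(iii) $\|\sum_ia_i\phi_i\|_2^2\ge A_-^2M^{-1}\sum_ia_i^2$ for all real $a_1,\dots,a_M$.*

*Suppose that $A_-^3/A_+^2\ge480\varepsilon$. Then one of the forests (9) disagrees, with probability more than $2\varepsilon$, with every weighted forest having at most $cM/\log(dM/\varepsilon)$ leaves in total. Here $c$ is absolute. In particular,*
$$S^*(\varepsilon,d,L)\ge cM/\log(dM/\varepsilon).$$

*Proof.* For uniformly random signs, (ii) gives $\mathbb E\|g_\sigma\|_4^4\le3A_+^4$. So at least half of all sign vectors satisfy $\|g_\sigma\|_4^4\le6A_+^4$. A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points. We can therefore choose greedily at least $\frac12e^{M/8}$ of these vectors with pairwise Hamming distances at least $M/4$.

For two chosen vectors, the difference $f=g_\sigma-g_{\sigma'}$ satisfies $\|f\|_2\ge A_-$ by (iii), and $\|f\|_4^2\le10A_+^2$. Hölder's inequality gives
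$$\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge48\varepsilon.$$
The corresponding infinite forests thus disagree pairwise with probability at least $8\varepsilon$.

Suppose that each is within $2\varepsilon$ of a weighted forest with at most $S$ leaves, where $1\le S\le M$. Move every cut point to the nearest multiple of $1/\lceil S/\varepsilon\rceil$ in $[0,1]$. This changes each prediction rule on a set of measure at most $\varepsilon$, so the rounded rules are pairwise at least $2\varepsilon$ apart.

Ignoring its weights, a rounded forest is described by listing at most $2S$ nodes in preorder. There are at most $(CdS/\varepsilon)^{2S}$ such lists. For each list, the prediction rules are positivity sets of a linear space of dimension at most $S$, so they have VC dimension at most $S$. By Haussler's bound [Hau95], an $\varepsilon$-separated subset of such a class has at most $e(S+1)(2e/\varepsilon)^S$ members. It follows that
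$$M/8-\log2\le CS\log(dS/\varepsilon),$$
which proves the first claim.

An $\varepsilon$-matching list defines a weighted forest by comparing the votes for the two classes. Its disagreement probability is at most $4\varepsilon/3$, which proves the second claim. $\square$

### A.2 The lower bound in Theorem 2

Put $q:=d-1$ and $m:=\lfloor\ell-5q-9\rfloor$. Since $2\le d\le\ell/20$, we have $m\ge\ell/2$. The dyadic boxes of volume $2^{-m}$ in $[0,1]^q$ come in
$$H:=\binom{m+q-1}{q-1}\ge\Big(\frac\ell{2d}\Big)^{d-2}$$
shapes, with $2^m$ boxes of each shape.

Let $\psi$ be the continuous function on $[0,1]$ with $\psi(0)=0$ and slopes $1,-1,-1,1$ on the four quarters. Let $h$ be the Haar function, equal to 1 on the left half and $-1$ on the right half. Then
$$\psi(1)=0,\qquad|\psi|\le\tfrac14,\qquad\int\psi=0,\qquad\int\psi h=\tfrac18.$$
For a dyadic box $R$, let $\psi_R$ and $h_R$ be the tensor products of these functions, transported affinely to $R$ and extended by zero. We need two orthogonality facts for boxes of volume $2^{-m}$.

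First, the mixed derivatives $\partial_1\cdots\partial_q\psi_R$ are pairwise orthogonal. Two distinct boxes have, in some coordinate, sides that are disjoint or strictly nested. In the nested case, the slope pattern of the longer side is constant on each half of the shorter side, while the pattern of the shorter side has mean zero on each half.

Second,
$$\langle\psi_R,h_{R'}\rangle=8^{-q}2^{-m}\,1\{R=R'\}.\tag{10}$$
Distinct boxes of the same shape are disjoint. If the shapes differ, some side of $R$ is shorter than the corresponding side of $R'$. The Haar factor is constant on that side of $R$, and $\int\psi=0$.

Now put $\phi_R:=\psi_R/(2^m\sqrt H)$ and $g:=\sum_R\sigma_R\phi_R$. By the first fact, $f:=\partial_1\cdots\partial_qg$ satisfies $\|f\|_1\le\|f\|_2=1$. Also
$$g(w)=\int f(u)\,1\{w_j>u_j\text{ for all }j\}\,du.$$
Draw $u$ from the subprobability density $|f|$ and output the orthant indicator multiplied by the sign of $f(u)$. With the remaining probability, output zero. This exhibits $g$ as the mean of a tree with at most $d$ leaves.

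Divide the cube into $P:=\lfloor L/d\rfloor$ equal slabs along the first coordinate, and place an affine copy of the system $(\phi_R)$ in each slab. The resulting $M=P2^mH$ functions satisfy (i). Almost every point lies in $H$ of the boxes, so (ii) holds with $A_+=4^{-q}2^{-m}$. The $h_R$ are orthogonal, so (10) and Bessel's inequality give (iii) with $A_-=8^{-q}2^{-m}$. Therefore
$$A_-^3/A_+^2=2^{-5q-m}\ge512\varepsilon.$$
Finally,
$$M\ge\frac L{2d}\cdot\frac{2^{-5d-5}}\varepsilon\Big(\frac\ell{2d}\Big)^{d-2},\qquad\log(dM/\varepsilon)\le C\ell.$$
Proposition 2 gives the lower bound in (4). $\square$

### A.3 The lower bound in Corollary 1(b)

Put $H:=\lfloor(480\varepsilon)^{-2}\rfloor$ and $r:=\lceil2\ell/\log_2((d-2)/\ell)\rceil$. Since $d/\ell\to\infty$, we have $r=o(\ell)$. For small $\varepsilon$, it follows that $2^r\le L$ and
$$\binom{d-2}r\ge\Big(\frac{d-2}\ell\Big)^r\ge\varepsilon^{-2}\ge H.$$

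Choose $H$ distinct $r$-element sets $J\subset\{2,\dots,d-1\}$, and put $\chi_J(w):=\prod_{j\in J}h(w_j)$. Divide the cube into $P:=\lfloor L/2^r\rfloor$ equal slabs along $w_1$. Let $\phi_{J,i}$ be $\chi_J/H$ on the $i$th slab and zero elsewhere.

For each $J$, the function $H\sum_i\sigma_{J,i}\phi_{J,i}$ is a $\{-1,1\}$-valued tree with at most $P2^r\le L$ leaves. Averaging over $J$ gives (i). The $M=PH$ functions are orthogonal, and (ii) and (iii) hold with $A_+=A_-=H^{-1/2}\ge480\varepsilon$. Proposition 2 yields
$$S^*/L\ge c\,2^{-r}\varepsilon^{-2}/\ell=\varepsilon^{-2+o(1)}.\qquad\square$$

## B Lower bounds for restricted competitors

*Proof of Theorem 3.* By adjusting the constants, we may assume $t\ge10$. Let $\zeta$ be uniform on $\{-1,1\}^{2t}$, and let $|u|\le\sqrt t$. The sum of any $t$ specified coordinates lies in $[-2\sqrt t,2\sqrt t]$ with probability at least $3/4$. The sum of the others exceeds $3\sqrt t$ with probability at least an absolute constant $c_0>0$, and falls below $-3\sqrt t$ with the same probability. Hence every function of at most $t$ coordinates differs from $1\{\sum_i\zeta_i>u\}$ with probability at least $3c_0/4$.

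Symmetric differences of two halfspaces in $\mathbb R^{2t}$ form a class of VC dimension $O(t)$. By the Vapnik–Chervonenkis inequality (see Lemma 3), for $L\ge Ct$ there are $L$ sign vectors whose empirical law approximates the law of $\zeta$ to within $c_0/4$ on this class. Assign these vectors to the $L$ equal subintervals of $[0,1]$. Their coordinates define trees $f_1(w),\dots,f_{2t}(w)$ with at most $L$ leaves. Consider the forest (9) obtained from a uniformly random $f_i$, so that $g=\frac1{2t}\sum_if_i$.

For fixed $z$, the stumps are constant. A weighted vote of $t$ trees is then a halfspace function of at most $t$ of the $f_i$. The infinite forest predicts $1\{\sum_if_i>2t(6z-3)\}$. So the two disagree on a fraction at least $c_0/2$ of the points $w$ whenever $|6z-3|\le1/(2\sqrt t)$. These values of $z$ form an interval of length $1/(6\sqrt t)$. $\square$

**Proposition 3.** *Let $D\ge d$, $H:=\binom{D-1}{d-1}$ and $t\ge H$. There is a two-class midpoint forest of depth $D$ such that any $t$ midpoint trees of depth at most $D$ satisfy $\|\bar T-\vartheta\|_2\ge2^{-d-1}\sqrt H/t$.*

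*Proof.* The dyadic boxes $R$ of volume $|R|=2^{d-D}$ come in $H$ shapes. For each shape, summing over its boxes, $\frac12(1+\sum_Rh_R)$ is a midpoint tree of depth $D$. Put $a:=2^{-d-1}/t$. Choose each of these trees with probability $2a$, and otherwise choose a constant tree with a fair random label. The mean is $\vartheta=\frac12+a\sum_Rh_R$, with the sum over all shapes. By the argument of Lemma 2, this is also the mean of a midpoint forest.

A dyadic cell of level at most $D$ is orthogonal to $h_R$ unless it is one of the $2^d$ cells obtained by halving every side of $R$. Thus $\langle\bar T,h_R\rangle$ is an integer multiple of $2^{-D}/t$, whereas $\langle\vartheta,h_R\rangle=a|R|=2^{-D}/(2t)$. Bessel's inequality gives $\|\bar T-\vartheta\|_2^2\ge\sum_Ra^2|R|=a^2H$. $\square$

## C Technical lemmas

**Lemma 3 (The pool).** *Let $\varepsilon\le1/2$ and $N=\lceil C_0d\varepsilon^{-2}\log(kdL/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. For any forest with at most $L$ leaves, the average $\bar Q$ of $N$ independent trees satisfies $\|\bar Q-\vartheta\|_\infty\le\varepsilon/8$ with probability at least $1/2$.*

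*Proof.* The Vapnik–Chervonenkis inequality [DGL96, Theorem 12.5] concerns a class of events that induces at most $\Pi$ patterns on any $N$ sample points. It states that the largest deviation of an empirical frequency exceeds $\eta$ with probability at most $8\Pi e^{-N\eta^2/32}$.

Apply it to the events $\{Q(x)=e_y\}$. By left continuity, it suffices to consider rational $x$. The cut points of $N$ trees divide $\mathbb R^d$ into at most $(NL)^d$ cells, on each of which all the trees are constant. So $\Pi\le k(NL)^d$, and the claim follows with $\eta=\varepsilon/8$. $\square$

In the next two lemmas, boxes are products of non-empty integer intervals, and a list of boxes may contain repetitions.

**Lemma 4 (Factorization).** *For any list of at most $2^m$ boxes in $\mathbb Z^d$, there are vectors $u_x$ and $v_B$ of squared norm at most $2^d\binom{m+d}d$ such that $\langle u_x,v_B\rangle=1\{x\in B\}$.*

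*Proof.* First consider a list of at most $2^m$ points $z_i\in\mathbb Z^d$. We claim that there is a family of index sets with two properties. Each index lies in at most $\binom{m+d}d$ of them, and each set $\{i:z_i\le x\text{ coordinatewise}\}$ is a disjoint union of at most $\binom{m+d}d$ of them.

For $d=0$, take the full index set. For $d\ge1$, sort by the first coordinate, and for each $r=0,\dots,m$ cut the sorted list into consecutive blocks of length $2^r$, the last possibly shorter. Each index lies in one block for each $r$, and each initial segment is a disjoint union of at most one block for each $r$. Apply the construction in the remaining $d-1$ coordinates inside every block. Both counts are then at most
$$\sum_{r=0}^m\binom{r+d-1}{d-1}=\binom{m+d}d.$$
Incidence vectors for this family express $1\{z_i\le x\}$ as an inner product of two vectors of squared norm at most $\binom{m+d}d$.

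For a box, expand
$$1\{x\in B\}=\prod_j\big(1\{a_j\le x_j\}-1\{b_j+1\le x_j\}\big)$$
into $2^d$ signed orthant indicators. Factor each of the $2^d$ terms as above, and concatenate the vectors with the appropriate signs. $\square$

**Lemma 5 (Separable families).** *Suppose a list has at most $2^m$ boxes in $\mathbb Z^d$, and no point lies in more than $\omega\ge1$ of them. Then the list can be partitioned into at most $\omega\binom{m+d}d$ separable families.*

*Proof.* We prove the bound $\omega\binom{m+j}j$ for lists whose sides have a common point in each coordinate beyond the $j$th. The case $j=d$ is the lemma.

If $j=0$, all the boxes share a point, so there are at most $\omega$ of them. If $m=0$, there is at most one box. In both cases, use singletons.

Otherwise, let $\tau$ be a median of the upper endpoints in coordinate $j$. By induction, the boxes whose $j$th side contains $\tau$ split into at most $\omega\binom{m+j-1}{j-1}$ separable families. At most half of all the boxes lie entirely below $\tau$, and at most half lie entirely above it. Each of these two lists splits into at most $\omega\binom{m-1+j}j$ separable families.

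A family from below and a family from above are separated by the test $x_j\le\tau$, so these families can be merged in pairs. Pascal's identity completes the induction. $\square$
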